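\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\etal}{\textit{et al.}}

\begin{document}

\title{Finding Champions in Tournament Graphs Near-Optimally for Every Score Sequence\\and Every Bradley--Terry Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A champion, or Copeland winner, of a round-robin tournament among $n$ players is a player who loses the fewest matches. Beretta, Nardini, Trani, and Venturini showed that finding one takes $\Theta(\ell n)$ arc lookups in the worst case, where $\ell\ge1$ is the number of its losses, and they asked how the cost depends on the data. We answer this question up to polylogarithmic factors, for algorithms that must return all champions with probability at least $2/3$ on every tournament. First, we give a closed formula that determines, within a factor $O(\log^5 n)$, the worst-case complexity over the tournaments with any given score sequence. One algorithm attains it without knowing the sequence. Second, when the arcs are drawn independently from any Bradley--Terry model, the same algorithm is within a factor $O(\log^4 n)$ of every algorithm, even one that knows all the parameters. This holds more generally for independent arcs whose probabilities are product-transitive up to a constant factor. Both results extend to retrieving the top $k$ players together with their numbers of losses.
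\end{abstract}
\begin{IEEEkeywords}
Tournament Graph, Copeland Winner, Query Complexity, Universal Optimality, Bradley--Terry Model.
\end{IEEEkeywords}}
\maketitle

\section{Introduction}
A \emph{tournament graph} $T$ on a set $V$ of $n\ge2$ players has one arc between any two players. We write $u\to v$ when $u$ beats $v$. An \emph{arc lookup} reveals the outcome of one match. Let $d_v$ be the number of matches lost by $v$. The \emph{loss vector} $d=(d_v)_{v\in V}$ is the score sequence of $T$, written in terms of losses. A \emph{champion} is a player minimizing $d_v$.

Beretta \etal~\cite{BNTV} find every champion with $O((\ell+1)n)$ lookups, where $\ell=\min_v d_v$. An algorithm that never errs cannot do better on any tournament, because it has to see $\ell$ losses of each player. They also prove a matching worst-case bound for algorithms that may err. Their paper ends by asking how the number of lookups depends on the distribution of the arcs, that is, on the data at hand.

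In this article, we answer that question for bounded-error algorithms. One may expect the answer to be the usual one for selection by sampling, namely a function of the gaps between the leading scores. It is not. Two loss vectors can have almost the same leading scores while one requires $\Omega(n^{3/2})$ lookups and the other only $\tilde O(n)$, where $\tilde O$ hides polylogarithmic factors (Section~\ref{sec:ex}). What also matters is how far down the table the losses of the contenders can be hidden.

We treat champions and top-$k$ retrieval together. Fix $1\le k\le n$, and from now on let $\ell$ be the $k$-th smallest entry of $d$. A player $v$ is \emph{listed} if $d_v\le\ell$, or equivalently if fewer than $k$ players lose strictly less than $v$. Let $K\ge k$ be the number of listed players. The \emph{standings} are the pairs $(v,d_v)$ for all listed $v$. An algorithm is \emph{correct} if, on every tournament, it returns the standings with probability at least $2/3$. For $k=1$ the task is to return all the champions and $\ell$. Dropping $\ell$ from the output changes the complexity only by a constant factor (Lemma~\ref{lem:listed}).

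To state the results, name the players $1,\dots,n$ so that $d_1\le\dots\le d_n$, and let $[i]=\{1,\dots,i\}$. Define the \emph{gaps} and the \emph{slacks} by
\[
g_v=d_v-\ell,\qquad s_i=d_1+\dots+d_i-\binom i2 .
\]
The slack $s_i$ counts the matches that the best $i$ players lose to the others. Put $s_{m,j}=\min_{m\le i\le j}s_i$ and
\begin{equation}\label{eq:H}
H_k(d)=Kn+\max_{K<m\le j<n}\ j\cdot\min\Big\{m,\frac{s_{m,j}}{g_m^2}\Big\},
\end{equation}
where an empty maximum is $0$. Informally, $m$ contenders can hide $s_{m,j}$ of their losses among $j$ opponents, and the losses of each must be counted to within $g_m$.

\subsubsection*{Our Contributions}
\begin{itemize}
\item We prove that, for \emph{every} loss vector $d$, every correct algorithm needs $\Omega(H_k(d))$ expected lookups on some tournament with loss vector $d$ (Theorem~\ref{thm:lb}).

\item We give one correct algorithm that uses $O(H_k(d)\log^5n)$ expected lookups on every tournament, without knowing $d$ (Theorem~\ref{thm:ub}). The lower bound also covers algorithms designed for $d$. Hence an exact but untrusted forecast of the whole final table saves at most a polylogarithmic factor, in the worst case over the tournaments with that table.

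\item We prove that the same algorithm is near-optimal on average. Suppose that $u$ beats $v$ with probability $p_{uv}$, independently for all pairs, and that $p_{wv}\ge\kappa\,p_{wu}p_{uv}$ for all distinct $u,v,w$ and a constant $\kappa>0$. If some correct algorithm uses $Q$ expected lookups on this distribution, ours uses $O(Q\log^2n+n\log^4n)=O(Q\log^4n)$ (Theorem~\ref{thm:dist}). This covers every Bradley--Terry model, persistent comparison errors at every rate, and arbitrary tournaments perturbed by constant noise. No such theorem holds for all distributions with independent arcs (Section~\ref{sec:ex}).
\end{itemize}

\subsubsection*{Application Scenarios}
When a pairwise model re-ranks candidate answers~\cite{Nog}, each lookup is one inference. The bound $O((\ell+1)n)$ is close to linear only if the model is almost never wrong about the best candidate. An error rate of one percent already makes it quadratic. Our results tell when this cost can be avoided. The probabilistic assumptions enter only the analysis of the cost, so the answer remains reliable when they are false. The contribution is theoretical, and we do not optimize constants.

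\smallskip
Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:lb} proves the lower bound, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:dist} deals with random tournaments, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:end} concludes.

\section{Related Work}\label{sec:rel}
A first line of research counts arc lookups in the worst case. Deterministic algorithms need quadratically many lookups to find a champion~\cite{GMR,MD}, and the quantum complexity is $\Theta(n^{3/2})$~\cite{GMPR}. Better classical bounds are known in terms of the total number of faulty comparisons~\cite{GMW}, the size of the top cycle~\cite{MD}, and the losses of the champion~\cite{BNTV}.

A second line assumes that a comparison can be repeated with independent outcomes. It builds on elimination algorithms and change-of-measure lower bounds for bandits~\cite{EMM,MT}. The closest result is by Heckel \etal~\cite{HSRW}. They rank players by their average winning probability, and show that sampling opponents uniformly is optimal up to logarithmic factors on each instance whose probabilities are bounded away from $0$ and $1$. Jamieson \etal~\cite{JKDN} improve on uniform sampling under a sparsity assumption. Copeland winners in this model are studied in~\cite{ZKWR,KHN}. In our setting a match has a single outcome and probabilities may be arbitrarily small, so these lower bounds do not apply.

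Competing with algorithms tailored to the input is the theme of instance optimality~\cite{FLN,GKN}. Our first guarantee fixes one aspect of the input and takes the worst case over the rest. This is called \emph{universal optimality}; see~\cite{HHRTT}.

\subsubsection*{Advancements over Previous Work}
To our knowledge, the lookup complexity was not known, even up to polylogarithmic factors, for general score sequences or for Bradley--Terry models. Several of our tools are classical: the inequalities $s_i\ge0$ of Landau~\cite{Lan}, score-preserving reversals of cycles~\cite{Rys}, elimination by halving~\cite{EMM}, stratified sampling~\cite{Ney}, and stopping rules based on score bounds~\cite{FLN}. The fact that few players can have few losses also drives the algorithm of~\cite{BNTV}. The new points are formula~\eqref{eq:H} and the proof that the strata produced by a cheap knock-out phase are nearly as useful as full knowledge of the scores or of the model.

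\section{Lower Bound}\label{sec:lb}
This section proves the following theorem.

\begin{theorem}\label{thm:lb}
Let $d$ be the loss vector of a tournament. For every correct algorithm there is a tournament with loss vector $d$ on which it performs $\Omega(H_k(d))$ lookups in expectation. The hidden constant is absolute.
\end{theorem}

The first term of~\eqref{eq:H} is the easy one.

\begin{lemma}\label{lem:listed}
On every tournament, a correct algorithm performs at least $K(n-1)/6$ lookups in expectation. For $k=1$, an algorithm that returns only the set of champions, with probability at least $2/3$ on every tournament, can be made correct at $7$ times its expected cost.
\end{lemma}
\begin{proof}
If reversing a set of arcs changes the answer, then some arc of the set is looked up with probability at least $1/3$. Reversing any one arc of a listed player changes the standings, and there are at least $K(n-1)/2$ such arcs. For the second claim, any player can be moved into or out of the set of champions by reversing only its own arcs. So the expected cost is at least $n/6$, and $n-1$ more lookups reveal $\ell$.
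\end{proof}

\subsection{The Hidden Subsets Problem}
Both of our lower bounds reduce to the following problem. Let $G_1,G_2,\dots$ be finitely many disjoint \emph{groups}, of sizes $a_1,a_2,\dots$. Each choice of subsets $X_i\subseteq G_i$ determines a tournament, in which every arc is either fixed or determined by the membership of a single element. A lookup of an arc of the second kind is a \emph{probe}.

\begin{lemma}\label{lem:hidden}
Let $q>0$, and let $y_i,t_i$ be integers such that
\[
a_i\ge q,\qquad 0\le t_i\le y_i\le0.99a_i,\qquad t_i^2\le y_ia_i/q .
\]
Let $\mu$ draw the $X_i$ independently and uniformly with sizes $y_i$, and let $\nu$ do so with sizes $y_i-t_i$. Suppose that no tournament in the support of $\mu$ has the same standings as one in the support of $\nu$. Then every correct algorithm makes $\Omega(q)$ probes in expectation under $\mu$.
\end{lemma}
\begin{proof}
By fixing $X_i$ whenever $t_i=0$, we may assume that all $t_i\ge1$. We may also assume that no element is probed twice. Let $N=\lfloor q/10^5\rfloor$. Interrupt the algorithm when it asks for probe number $N+1$, or as soon as it has found more than $y_i/2$ members of some $X_i$.

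Suppose that $e$ probes in $G_i$ have found $f_i$ members. The next one finds a member with probability $(y_i-f_i)/(a_i-e)$ under $\mu$, and $(y_i-t_i-f_i)/(a_i-e)$ under $\nu$. The Kullback--Leibler divergence of the second Bernoulli law from the first is at most their $\chi^2$ divergence, which equals
\[
\frac{t_i^2}{(y_i-f_i)(a_i-e-y_i+f_i)}\le\frac{t_i^2}{(y_i/2)(a_i/200)}\le\frac{400}q .
\]
By the chain rule and Pinsker's inequality, the interrupted executions under $\mu$ and $\nu$ are at total variation distance at most $\sqrt{200N/q}<0.05$.

Consider the event that the algorithm ends uninterrupted and returns the standings of some tournament in the support of $\mu$. Its probability is at most $1/3$ under $\nu$, hence at most $1/3+0.05$ under $\mu$. So under $\mu$ an interruption has probability more than $0.28$. An interruption of the second kind requires $\sum_if_i/y_i>1/2$. Each probe raises this sum by at most $2/q$ in expectation, so that kind has probability at most $4N/q<0.01$. Thus more than $N$ probes are made with probability at least $1/4$.
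\end{proof}

\subsection{Properties of the Slacks}
For $Y\subseteq V$, let $\sigma(Y)=\sum_{v\in Y}d_v-\binom{|Y|}2$. This is the number of arcs entering $Y$ in any tournament with loss vector $d$. Clearly $\sigma(Y)\ge s_{|Y|}\ge0$ and $s_{i+1}-s_i=d_{i+1}-i$.

\begin{lemma}\label{lem:slack}
Every loss vector satisfies the following.
\begin{enumerate}
\item[(i)] $m\le2d_m+1$ and $s_m\le md_m$ for all $m$.
\item[(ii)] If $2K\le i\le\ell$, then $s_i\ge i\ell/8$.
\item[(iii)] If $m>K$ and $\ell\le i\le m$, then $s_i\ge s_m-g_m^2$.
\item[(iv)] $\sigma(Y)\ge\frac12\,|[t]\setminus Y|\cdot|Y\setminus[t]|$ for all $Y$ and $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) follows from $0\le s_m\le md_m-\binom m2$. For (ii),
\[
s_i\ge\sum_{t=K}^{i-1}(\ell-t)\ge\frac i2\Big(\ell-\frac{3i}4\Big)\ge\frac{i\ell}8 .
\]
For (iii), $s_m-s_i\le\sum_{t=\ell}^{\ell+g_m}(\ell+g_m-t)\le g_m^2$.

For (iv), let $z=|[t]\setminus Y|$ and $y=|Y\setminus[t]|$ be positive, and let $\theta=d_t-|Y|$. Since $d$ is sorted,
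\begin{align*}
0\le\sigma(Y\cup[t])&\le\sigma(Y)+z\theta-z(z-1)/2,\\
0\le\sigma(Y\cap[t])&\le\sigma(Y)-y\theta-y(y+1)/2 .
\end{align*}
Add $y$ times the first line to $z$ times the second, and divide by $y+z$.
\end{proof}

We also use a theorem of Hakimi~\cite{Hak}. An undirected graph has an orientation with prescribed in-degrees if and only if they sum to the number of edges and, for every vertex set $Y$, their sum over $Y$ is at least the number of edges inside $Y$. Apply it to the complete graph minus the pairs occupied by a set $F$ of arcs, no two of which are opposite. It follows that $F$ extends to a tournament with loss vector $d$ whenever
\begin{equation}\label{eq:cut}
\text{at most $\sigma(Y)$ arcs of $F$ enter $Y$, for all $Y\subseteq V$.}
\end{equation}

\subsection{The Reduction}
We give each of many contenders $v$ a weaker partner $v'$. Reversing a path $v'\to w\to v$ together with a path $v\to w'\to v'$ moves a loss of $v$ from $w$ to $w'$ and changes no score. This is how the losses are hidden.

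\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Fix $K<m\le j<n$, and write $S=s_{m,j}$ and $g=g_m$. By Lemma~\ref{lem:listed}, it suffices to prove the bound $\Omega(j\min\{m,S/g^2\})$ when $\min\{m,S/g^2\}\ge2^{14}K$. Lemma~\ref{lem:slack}(i) gives $2^{14}g^2\le S\le3(\ell+g)^2$, and therefore
\[
g\le\ell/64,\qquad 2^{14}\le m\le4\ell,\qquad S\le2m\ell .
\]
We choose three parameters.
\begin{itemize}
\item \emph{Far case}, $j\ge64\ell$. Let $J=j$, $x=\min\{g^2,\lfloor\ell/64\rfloor\}$, and $b=\lfloor\min\{m/2^{11},S/(4x)\}\rfloor$.
\item \emph{Near case}, $j<64\ell$. Let $J=\ell$, $x=\lfloor\ell/64\rfloor$, and $b=\lfloor m/2^{11}\rfloor$.
\end{itemize}
In both cases $g\le x\le\ell/64$ and $2K\le b\le\ell/512$. Moreover,
\begin{equation}\label{eq:room}
s_i\ge2bx\qquad\text{for } b\le i\le J .
\end{equation}
For $i\le\ell$ this follows from Lemma~\ref{lem:slack}(ii). Larger $i$ occur only in the far case, where $s_i\ge S-g^2\ge S/2\ge2bx$ by Lemma~\ref{lem:slack}(iii) and the definition of $S$.

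\emph{Planting the losses.} Let $M=\{b+1,\dots,2b\}$; its players have gaps between $1$ and $g$. Choose disjoint sets $M'$ and $W$, of sizes $b$ and $x$, among the players with index in $(J/4,J/2]$. Let $F$ consist of all arcs from $M'$ to $W$ and all arcs from $W$ to $M$. It has $2bx$ arcs, and its in- and out-degrees are at most $\ell/64$. We check~\eqref{eq:cut}.
\begin{itemize}
\item Let $|Y|<b$. A player of $Y\cap(M\cup W)$ has more than $\ell$ losses, so it accounts for at least $\ell-b\ge\ell/64$ of the $\sigma(Y)$ arcs entering $Y$.
\item Let $b\le|Y|\le J$. Then $\sigma(Y)\ge|F|$ by~\eqref{eq:room}.
\item Let $|Y|>J$, $t=\lfloor J/2\rfloor$, and $z=|[t]\setminus Y|$. At most $z\ell/64$ arcs of $F$ enter $Y$, and $\sigma(Y)\ge zJ/4$ by Lemma~\ref{lem:slack}(iv).
\end{itemize}
So some tournament $T_0$ with loss vector $d$ contains $F$.

\emph{Hiding the losses.} Pair each $v\in M$ with a distinct $v'\in M'$. In $T_0$, the number of two-arc paths from $v$ to $v'$, minus the number from $v'$ to $v$, is $d_{v'}-d_v\pm1$. Hence at least $x+d_{v'}-d_v-2b$ players $w\notin M\cup M'$ satisfy $v\to w\to v'$. This number is at least $x/2$ in the near case. In the far case it is at least $J/16$, because $d_{v'}\ge J/8-1/2$ and $d_v\le2\ell$. Let $G_v$ consist of these players and of $W$. In both cases $|G_v|\ge J/128$ and $x\le\frac23|G_v|$.

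Independently for each $v\in M$, draw a uniform $x$-subset $X_v$ of $G_v$. Set $v'\to w\to v$ for $w\in X_v$, and $v\to w\to v'$ for $w\in G_v\setminus X_v$. Keep all other arcs of $T_0$. Different pairs control disjoint sets of arcs, and the loss vector is still $d$.

Fix $v$ and condition on the other subsets. If $X_v$ had size $x-g$, then $v$ would have $d_v-g\le\ell$ losses and nobody else would have fewer than before. The standings would then contain $(v,d_v-g)$. So Lemma~\ref{lem:hidden} applies to the single group $G_v$, with $q=(J/128)\min\{1,x/g^2\}$. Summing over $v$, the expected number of lookups is
\[
\Omega\big(bJ\min\{1,x/g^2\}\big).
\]
In the far case $x\le g^2$ and $bx=\Omega(\min\{mg^2,m\ell,S\})$. In the near case the bound is $\Omega(j\min\{m,m\ell/g^2\})$. Since $S\le2m\ell$, both give $\Omega(j\min\{m,S/g^2\})$.
\end{proof}

\section{A Near-Optimal Algorithm}\label{sec:alg}
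In this section, we match Theorem~\ref{thm:lb} up to logarithmic factors.

\subsection{Algorithm Description}
Algorithm~\ref{alg} uses the parameters
\[
h=\lceil4000\ln n\rceil,\quad n_0=300h\lceil\log_2n\rceil,\quad z=\sqrt{6\ln n}.
\]
It starts with a \emph{seeding} phase, which repeatedly discards the weaker-looking half of the field. The players discarded in round $i$ form the \emph{layer} $L_i$, and $n_i=|V_i|$ is the size of the field in that round. There are $r=O(\log n)$ layers. Discarded players remain candidates: the layers serve only to classify opponents.

The second phase keeps a lower estimate of the losses of each player and always refines the smallest one. An estimate with \emph{budget} $q$ samples $O(q\log n)$ opponents from each layer, so strong opponents are sampled at a higher rate. An opponent $u\ne v$ is \emph{fresh} for $v$ if they did not meet during seeding. We write $x_+=\max\{x,0\}$. Outcomes are stored, so that no arc is paid for twice.

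\begin{algorithm}[t]
\caption{}\label{alg}
\begin{algorithmic}[1]
\Procedure{FindStandings}{$T,k$}
\State $V_1=V$; $i=1$
\While{$|V_i|>n_0$}
\State each $u\in V_i$ plays $h$ independent uniform draws from $V_i$ (drawing itself is not a loss)
\State $V_{i+1}=$ the $\lfloor|V_i|/2\rfloor$ players with the fewest losses in their own draws
\State $L_i=V_i\setminus V_{i+1}$; $i=i+1$
\EndWhile
\State $r=i$; $L_r=V_r$; $R=\varnothing$
\State $\forall v$: $q[v]=n_0$; $low[v]=$ \Call{Estimate}{$v,n_0$}
\While{$R\ne V$}
\State choose $v\notin R$ with minimum $low[v]$
\If{$k$ players $u\in R$ have $low[u]<low[v]$}
\State \textbf{break}
\ElsIf{$q[v]\ge n$}
\State $R=R\cup\{v\}$
\Else
\State $q[v]=2q[v]$; $low[v]=$ \Call{Estimate}{$v,q[v]$}
\EndIf
\EndWhile
\State \Return $\{(v,low[v]):v\in R\}$
\EndProcedure
\Procedure{Estimate}{$v,q$}
\For{$i=1,\dots,r$}
\State $\pi_i=\min\{1,16z^2q/n_i\}$
\State play $v$ against each fresh $u\in L_i$ independently with probability $\pi_i$; let $Y_i$ count the losses of $v$
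\State $\hat x_i=Y_i$ if $\pi_i=1$, else $\hat x_i=(\sqrt{Y_i}-z)_+^2/\pi_i$
\EndFor
\State \Return $\sum_i\hat x_i+|\{u: u\text{ beat $v$ during seeding}\}|$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ub}
On every tournament with loss vector $d$, Algorithm~\ref{alg} returns the standings with probability at least $1-n^{-2}$ and performs $O(H_k(d)\log^5n)$ lookups in expectation.
\end{theorem}

If $n\le n_0$, the algorithm is exact and uses at most $nn_0$ lookups, so all our bounds hold. Assume henceforth that $n>n_0$.

\subsection{Correctness}
We use the Chernoff bound in the following form. If $Y$ is a sum of independent Bernoulli variables with mean $\bar Y$, then
\begin{equation}\label{eq:chernoff}
\Pr\big(|\sqrt Y-\sqrt{\bar Y}|>z\big)\le2e^{-z^2}=2n^{-6}.
\end{equation}
Indeed, the usual exponent $y\ln(y/\bar Y)-y+\bar Y$ is at least $(\sqrt y-\sqrt{\bar Y})^2$.

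Let $x_{v,i}$ be the number of fresh opponents in $L_i$ who beat $v$. Define the \emph{uncertainty} of $v$ at budget $q$ as
\[
U_v(q)=\sum_{i:\,n_i>q}\min\Big\{x_{v,i},\sqrt{x_{v,i}\,n_i/q}\Big\}.
\]
Fix in advance the coins of every possible call to \textsc{Estimate}.

\begin{lemma}\label{lem:est}
Whatever the outcome of the seeding, with probability at least $1-n^{-2}$ every possible call satisfies
\[
d_v-U_v(q)\le\textsc{Estimate}(v,q)\le d_v .
\]
\end{lemma}
\begin{proof}
Layers with $\pi_i=1$, which include those with $n_i\le q$, are counted exactly. Consider another layer and write $x=x_{v,i}$. Unless the event in~\eqref{eq:chernoff} occurs for $Y_i$,
\[
x\ge\hat x_i\ge\frac{(\sqrt{\pi_ix}-2z)_+^2}{\pi_i}\ge x-4z\sqrt{x/\pi_i}=x-\sqrt{xn_i/q}.
\]
Also $\hat x_i\ge0$. A union bound over the at most $n^3$ triples $(v,q,i)$ concludes the proof.
\end{proof}

Assume the event of Lemma~\ref{lem:est}. Estimates with $q\ge n$ are exact. We claim that a chosen player $v$ that does not end the loop has $low[v]\le\ell$. If some listed player is outside $R$, this follows from the minimality of $low[v]$. Otherwise it follows from the stopping rule. Thus only listed players enter $R$. When the loop ends, every player outside $R$ loses more than $k$ players of $R$ do, so it is not listed. Hence the output is right.

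\subsection{Complexity}
For an unlisted player $v$, let $\tau_v$ be the least $q\in\{n_0,2n_0,4n_0,\dots\}$ with $U_v(q)<g_v$. Then $\tau_v\le2n$. For a listed player, let $\tau_v=0$.

\begin{lemma}\label{lem:cost}
On every tournament, the expected number of lookups is $O(Kn+n\log n+\log^2n\cdot\E\sum_v\tau_v)$.
\end{lemma}
\begin{proof}
Seeding costs at most $2hn$, and the listed players cost at most $Kn$. On the event of Lemma~\ref{lem:est}, an unlisted player with budget $\tau_v$ has $low[v]>\ell$ and is never refined again. A call with budget $q$ costs $O(q\log^2n)$ in expectation, and the budgets double. The complementary event contributes at most $1$.
\end{proof}

The seeding is useful because the players of a large layer are weak. Item (c) below is for Section~\ref{sec:dist}.

\begin{lemma}\label{lem:seed}
With probability $1-O(n^{-2})$ the following hold.
\begin{enumerate}
\item[(a)] Each player meets at most $n_0/100$ opponents during seeding.
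\item[(b)] If $u\in L_i$ and $i<r$, then $d_u\ge n_i/8$.
\end{enumerate}
If the arcs are independent, with $p_{wu}=\Pr(w\to u)$ and $p_{uu}=0$, then the following also holds with probability $1-O(n^{-2})$.
\begin{enumerate}
\item[(c)] If $u\in L_i$ and $i<r$, then $\sum_{w\in V_i}p_{wu}\ge n_i/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
In one round, a player is drawn more than $2h$ times with probability at most $e^{-h/3}$. This gives (a).

By Hoeffding's inequality, the fraction of its draws that $u$ loses is within $1/40$ of the fraction of $V_i$ that beats $u$, except with probability $2n^{-5}$. Some player of $V_{i+1}$ loses at least $(n_{i+1}-1)/2\ge n_i/5$ matches inside $V_{i+1}$. Every $u\in L_i$ lost at least as many draws as this player, so at least a fraction $1/5-2/40$ of $V_i$ beats $u$. This gives (b).

For (c), condition on the earlier rounds, and expose the draws of $u$ and their outcomes one at a time. As in (a), we may assume that at most $n_0/100$ arcs of $u$ are known at each step. So each draw is a loss with conditional probability within $1/100$ of $\sum_{w\in V_i}p_{wu}/n_i$. Now repeat the proof of (b) with expected losses and the Azuma--Hoeffding inequality, noting that $1/5-2(1/40+1/100)>1/8$.
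\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Write $H=H_k(d)$. By Lemma~\ref{lem:cost}, it suffices to show that $\sum_v\tau_v=O(H\log^3n)$ whenever Lemma~\ref{lem:seed}(b) holds.

Let $\tau_v>n_0$ and $q=\tau_v/2$. Then $U_v(q)\ge g_v$, and Cauchy--Schwarz gives $q\le\sum_{i:n_i>q}rx_{v,i}n_i/g_v^2$. The inequality survives if we cap the $i$-th term at $n_i$, because $n_i>q$. Hence every unlisted player satisfies
\[
\tau_v\le n_0+2\sum_{i<r}n_i\min\{1,rx_{v,i}/g_v^2\}.
\]
Split the unlisted players into $O(\log n)$ classes, in each of which the gaps differ by a factor at most $2$. Fix a class $M$. Let $m$ be its largest index, $g=g_m$, $D=d_m$, and $X_i=\sum_{v\in M}x_{v,i}$. Then
\[
\sum_{v\in M}\tau_v\le|M|n_0+8r\sum_{i<r}n_i\min\{m,X_i/g^2\}.
\]
It remains to show that each term of the last sum is $O(H)$.

Suppose that $n_i\ge32D$. Let $j=\lfloor n_i/8\rfloor$, so that $j\ge4D\ge m$. Let $b\ge m$ be the number of players with fewer than $j$ losses. No player of $L_i$ is among them. So $s_t\ge X_i$ for $m\le t\le b$. For $b\le t<j$ we have $s_{t+1}-s_t=d_{t+1}-t>0$. Thus $s_{m,j}\ge X_i$, and the term is $O(H)$.

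Suppose that $n_i<32D$. Since $X_i\le mD$, the term is $O(Dm\min\{1,D/g^2\})$. This is $O(Kn)$ if $D\le8g$ or $\min\{D,m\}\le64K$. Otherwise $\ell\ge7D/8$, and $m'=\min\{m,\ell\}$ satisfies $m'\ge m/4$ and $m'\ge2K$. By Lemma~\ref{lem:slack}(ii), $s_{m',\ell}\ge m'\ell/8$. So $H\ge\ell\min\{m',m'\ell/(8g^2)\}$, and the term is again $O(H)$.
\end{proof}

\subsection{Implementation Details}
The values $low[v]$ are kept in a heap, and the known outcomes in a hash table. Each layer is an array, which \textsc{Estimate} traverses by geometrically distributed jumps. A listed player takes part in $O(\log n)$ calls. The expected running time therefore exceeds the bound of Lemma~\ref{lem:cost} by at most a factor $O(\log n)$.

\section{Generalization to Random Tournaments}\label{sec:dist}
A random tournament can be much easier than the worst one with the same scores. We now show that Algorithm~\ref{alg}, unchanged, also adapts to this. A \emph{model} is a matrix $P=(p_{uv})$ of probabilities with $p_{uu}=0$ and $p_{uv}+p_{vu}=1$ for $u\ne v$. It generates a tournament by setting $u\to v$ with probability $p_{uv}$, independently for all pairs. The task is still to find the standings of the tournament that was drawn.

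\begin{definition}
For $0<\kappa\le1$, a model is \emph{$\kappa$-transitive} if $p_{wv}\ge\kappa\,p_{wu}p_{uv}$ for all distinct $u,v,w$.
\end{definition}

The case $\kappa=1$ is known as product transitivity~\cite{DDDJ}. A Bradley--Terry model~\cite{BT} has $p_{uv}=\theta_u/(\theta_u+\theta_v)$ for arbitrary positive weights. It is $1$-transitive, because $(\theta_w+\theta_u)(\theta_u+\theta_v)\ge\theta_u(\theta_w+\theta_v)$. So is a fixed transitive tournament. Reversing each arc of a $1$-transitive model with probability $\eta\le1/2$ gives $p'=\eta+(1-2\eta)p$, and
\[
p'_{wu}p'_{uv}\le2\eta+(1-2\eta)p_{wv}\le2p'_{wv}.
\]
Hence the persistent error model of~\cite{BM} is $\frac12$-transitive at every error rate. Finally, a model whose off-diagonal entries are all at least $\kappa$ is $\kappa$-transitive, however cyclic it is.

\begin{theorem}\label{thm:dist}
Let $P$ be a $\kappa$-transitive model. Let $\mathcal A$ be any correct algorithm, possibly designed for $P$, and let $Q$ be its expected number of lookups on a tournament drawn from $P$. On the same distribution, Algorithm~\ref{alg} performs
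\[
O(Q\log^2n+n\log^4n)=O(Q\log^4n)
\]
lookups in expectation. The hidden constants depend only on $\kappa$.
\end{theorem}

Draw $T$ from $P$, and run both the seeding phase and $\mathcal A$ on it, with independent coins. Let $N_v$ be the number of lookups of $\mathcal A$ that involve $v$. Put
\[
\alpha=\kappa/200,\quad\gamma=\alpha/64,\quad\beta=\kappa/800,\quad\varepsilon=\beta/8 .
\]
We choose three more constants, depending only on $\kappa$ and in this order: $C_0$ large, $\delta>0$ small, and $C_1$ large. A player $v$ is \emph{hard} if $\tau_v>C_1(n_0+k)$ and $g_v<\varepsilon d_v$. The next lemma says that $\mathcal A$ must also pay for the hard players.

\begin{lemma}\label{lem:hard}
For every $v$, $\E[\tau_v\mathbf 1_{v\text{ is hard}}]=O(1+\E N_v)$.
\end{lemma}

We first derive the theorem, and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
By Cauchy--Schwarz, $U_v(q)\le\sqrt{2nd_v/q}$. So an unlisted player with $g_v\ge\varepsilon d_v$ has $\tau_v\le n_0+4n/(\varepsilon^2d_v)$. By Lemma~\ref{lem:slack}(i), the sum of $1/d_v$ over the unlisted players is $O(\log n)$. Thus the players that are not hard contribute $O(n\log^2n+nk)$ to $\sum_v\tau_v$. By Lemma~\ref{lem:hard}, the hard ones contribute $O(n+Q)$ in expectation. Lemma~\ref{lem:listed} gives $nk\le n\E K=O(Q)$. Now apply Lemma~\ref{lem:cost}.
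\end{proof}

\subsection{Splitting the Opponents into Groups}
Fix $v$. Being hard may be a rare event, so we need a lower bound that survives conditioning on the number of losses of $v$. We obtain it by representing these losses as uniform subsets of large groups.

Condition on the coins and the outcomes of a seeding phase that satisfies items (a) and (c) of Lemma~\ref{lem:seed}. The arcs not yet looked up remain independent, with their original probabilities. Let
\[
\bar d_u=\sum_wp_{wu},\qquad J=C_0(\bar d_v+n_0).
\]
Layer $i$ is \emph{outer} if $n_i>J$, and \emph{inner} otherwise. Since $n_{i+1}\ge n_i/3$ and $C_0$ is large, an outer layer has $i+6\le r$. An opponent $w$ is \emph{soft} if it is fresh for $v$ and $p_{wv}\le0.9$.

For an outer layer $i$, let $u$ be a fresh opponent in $L_i$ maximizing $p_{uv}$, and set $\rho_i=2p_{uv}$. By (c), at least $n_i/16$ players $w\in V_i$ have $p_{wu}\ge1/16$. By $\kappa$-transitivity, all of them except possibly $v$ satisfy
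\begin{equation}\label{eq:spread}
p_{wv}\ge\kappa\rho_i/32 .
\end{equation}
Summing gives $\rho_i\le1024\,\bar d_v/(\kappa n_i)\le1/2$. In particular, every fresh opponent in $L_i$ is soft. Let $W_i$ be the set of those players $w$ that are soft and lie outside $V_{i+6}$. Then
\[
|W_i|\ge\frac{n_i}{16}-\frac{n_i}{64}-1-\frac{n_0}{100}-\frac{\bar d_v}{0.9}\ge\frac{n_i}{32},
\]
and each player lies in at most six sets $W_i$.

Set $\rho_0=0.95$. The \emph{home} $o(w)$ of a soft opponent is the index of its layer if that layer is outer, and $0$ otherwise. Independently, each soft $w$ receives at most one label. For every $i$ with $w\in W_i$, it receives label $i$ with probability $\alpha$. It receives label $o(w)$ with an additional probability
\[
\Big(p_{wv}-\alpha\sum_{i:\,w\in W_i}\rho_i\Big)\Big/\rho_{o(w)},
\]
where $0/0=0$. This number is nonnegative by~\eqref{eq:spread}, and the probabilities sum to at most $6\alpha+0.9/0.95<1$. Now let a player with label $i$ beat $v$ with probability $\rho_i$, and let an unlabeled soft player lose to $v$. Then $w$ beats $v$ with probability exactly $p_{wv}$, so we may assume that $T$ was generated in this way.

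Let $G_i$ be the group of players with label $i$, let $a_i=|G_i|$, and let $y_i$ be the number of them that beat $v$. Two facts follow from the construction. First, given the labels, the numbers $y_i$, and all other arcs, the players that beat $v$ form independent uniform subsets of the groups. Second, a fresh opponent in an outer layer $i'$ that beats $v$ has an outer label in $[i'-5,i']$.

An outcome of the whole experiment is \emph{typical} if Lemma~\ref{lem:seed}(a)--(c) hold and
\begin{itemize}
\item $|d_u-\bar d_u|\le(\bar d_u+n_0)/100$ for all $u$;
\item $a_i\ge\gamma n_i$ for all outer $i$;
\item $y_i\le0.99a_i$ whenever $a_i\ge n_0$;
\item $\sum_iy_i\ge\frac12\sum_{w\text{ soft}}p_{wv}-n_0$.
\end{itemize}
For outer $i$ we have $\E a_i\ge2\gamma n_i\ge2n_0$. So, by~\eqref{eq:chernoff}, an outcome is typical with probability $1-O(n^{-2})$. Since $\tau_v\le2n$, the other outcomes contribute $O(1)$ to Lemma~\ref{lem:hard}.

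\subsection{Proof of Lemma~\ref{lem:hard}}
We partition the outcomes in two ways. A \emph{coarse cell} fixes the seeding, the labels, the numbers $y_i$, and all arcs except those between $v$ and the groups. A \emph{fine cell} also fixes the arcs between $v$ and $G_0$.

Take a typical outcome in which $v$ is hard, and let $q=\tau_v/2$. We show that $\E[N_v\mid\text{cell}]=\Omega(q)$ for its fine cell if $q\ge J$, and for its coarse cell if $q<J$. Taking the largest such $q$ in each cell and summing over the cells then proves the lemma.

We have $U_v(q)\ge g_v$, and $\delta q\ge n_0$ because $C_1$ is large. Let $I$ be the set of labels with $a_i\ge\delta q$, omitting label $0$ if $q\ge J$. For $i\in I$, put
\[
t_i=\min\Big\{y_i,\Big\lfloor\sqrt{y_ia_i/(\delta q)}\Big\rfloor\Big\}.
\]
Let $t=\sum_{i\in I}t_i$, and let $t'$ be the part of this sum over the labels with $t_i<y_i$. Each such label satisfies
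\begin{equation}\label{eq:ti}
t_i\ge\tfrac12\sqrt{y_ia_i/(\delta q)}\ge y_i/(2\sqrt{\delta q}).
\end{equation}

The summands of $U_v(q)$ are subadditive in $x_{v,i}$ and nondecreasing in $n_i$. Split the losses in each outer layer according to their labels, and recall that an outer label occurs in at most six layers. By Cauchy--Schwarz, the outer layers contribute at most
\begin{equation}\label{eq:outer}
\sum_{i\text{ outer},\ n_i>q}\min\Big\{y_i,\sqrt{6y_in_i/q}\Big\}\le t-t'/2
\end{equation}
to $U_v(q)$. To see the inequality, take $\delta\le\gamma/96$. Since $a_i\ge\gamma n_i$, every label in the sum lies in $I$, and $\sqrt{6y_in_i/q}\le\frac14\sqrt{y_ia_i/(\delta q)}$. Now use~\eqref{eq:ti}.

Fix arbitrarily, within the cell, the subsets of the groups outside $I$. The groups in $I$ satisfy the numerical hypotheses of Lemma~\ref{lem:hidden} with $\delta q$ in place of $q$. Let $T'$ be any tournament in the support of the corresponding $\nu$. In $T'$ the player $v$ has $d_v-t$ losses, whereas it has $d_v$ losses throughout the cell. So it suffices to prove that $t\ge1$ and that $v$ is listed in $T'$. Below, $d$, $\ell$, and $g_v$ refer to the typical outcome that we fixed.

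\subsubsection*{Case $q\ge J$}
Only outer layers contribute to $U_v(q)$, so~\eqref{eq:outer} gives $t\ge g_v\ge1$. A member $w$ of an outer group lies in a layer $i'<r$ with $n_{i'}\ge J/3^5$. By Lemma~\ref{lem:seed}(b) and the choice of $C_0$, we have $d_w>d_v+1$, so $w$ has more than $\ell$ losses in $T'$. All remaining players other than $v$ keep their losses. Thus fewer than $k$ players other than $v$ have fewer than $\ell$ losses in $T'$. Since $d_v-t\le\ell$, the player $v$ is listed.

\subsubsection*{Case $q<J$}
Here $q>C_1(n_0+k)/2$ forces $\bar d_v\ge800(n_0+k)/\kappa$, by the choice of $C_1$. In particular $J\le2C_0\bar d_v$, and $d_v$ is within two percent of $\bar d_v$.

Let $Z=\{u:p_{uv}>0.9\}$ and $B=\sum_{w\notin Z}p_{wv}$. We claim that $B\ge\kappa\bar d_v/100$. Suppose not. Then $0.99\bar d_v\le|Z|\le\bar d_v/0.9$. For $u\in Z$ and $w\notin Z\cup\{v\}$, $\kappa$-transitivity gives $p_{wu}\le p_{wv}/(0.9\kappa)$. The average of $\sum_{w\in Z}p_{wu}$ over $u\in Z$ is less than $|Z|/2$. By Markov's inequality, at least $|Z|/4\ge k$ players $u\in Z$ therefore satisfy
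\[
\bar d_u\le\tfrac23|Z|+1+B/(0.9\kappa)\le0.8\bar d_v .
\]
By typicality $\ell\le0.81\bar d_v$. This contradicts $g_v<\varepsilon d_v$ and proves the claim.

The soft opponents have total probability at least $B-n_0/100$, so typicality gives $\sum_iy_i\ge2\beta\bar d_v$. All outer labels are in $I$. If $0\notin I$, then $y_0<\delta q\le\beta\bar d_v$, as $\delta$ is small. Hence $\sum_{i\in I}y_i\ge\beta\bar d_v$.

We deduce that $t\ge g_v+1$. If the labels with $t_i=y_i$ carry at least half of the last sum, then $t\ge\beta\bar d_v/2\ge2g_v$. Otherwise~\eqref{eq:ti} gives
\[
t'\ge\frac{\beta\bar d_v}{4\sqrt{\delta q}}\ge\frac{6J}{\sqrt q},
\]
provided that $\sqrt\delta\le\beta/(48C_0)$. The inner layers contribute at most $\sum_{i:n_i\le J}n_i/\sqrt q\le2J/\sqrt q$ to $U_v(q)$, and $1\le J/\sqrt q$. With~\eqref{eq:outer}, we get $g_v+1\le U_v(q)+1\le t$.

So $v$ has at most $\ell-1$ losses in $T'$. The losses of any other player change by at most one. A player that loses less than $v$ in $T'$ thus had fewer than $\ell$ losses in $T$, and there are fewer than $k$ such players. Hence $v$ is listed in $T'$. \qed

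\section{Examples}\label{sec:ex}
We illustrate the theorems with $k=1$ and $n$ large.

\subsubsection*{A Clear Leader}
Suppose that the champion is unique and $d_2\ge(1+\epsilon)\ell$, where $0<\epsilon\le1$. For $m\ge2$, Lemma~\ref{lem:slack}(i) gives $s_m/g_m^2\le3d_m^2/g_m^2\le12/\epsilon^2$. So $\tilde O(n/\epsilon^2)$ lookups suffice, even if $\ell=\Theta(n)$.

\subsubsection*{The Leading Scores Are Not Enough}
Let $1\le\ell\le n/8$. In the next two tournaments, every unspecified match is won by the player of smaller index.

In the first, players $1,\dots,2\ell+1$ form a regular tournament, and player $n$ beats players $2,\dots,2\ell+1$. Then $g_{2\ell+1}=1$, and $s_i=2\ell$ for $2\ell+1\le i\le n/2$. Thus $H_1=\Omega(\ell n)$, the bound of~\cite{BNTV}.

In the second, players $1,\dots,2\ell+3$ form a regular tournament with one arc reversed. Again there is one champion with $\ell$ losses, followed by about $2\ell$ players with $\ell+1$ losses. But $s_i=0$ for $i\ge2\ell+3$, so $H_1=O(n+\ell^2)$. For $\ell=\lfloor\sqrt n\rfloor$ the two values of $H_1$ differ by a factor $\Omega(\sqrt n)$.

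\subsubsection*{Optimality on Each Tournament Is Impossible}
Let $T$ be any tournament with the loss vector of the first one above, with $\ell=\lfloor\sqrt n\rfloor$. An algorithm designed for $T$ can read all arcs of its champion, all losses of the $O(\ell)$ players with at most $2\ell$ losses, and two random losses of every other player. It plays the full tournament if any outcome differs from $T$. This algorithm is correct, since a player of the last kind can become a champion only if half of its losses are reversed. On $T$ it costs $O(n)$. By Theorem~\ref{thm:lb}, every correct algorithm is slower by a factor $\Omega(\sqrt n)$ on some such $T$. A fixed tournament is a model, so Theorem~\ref{thm:dist} needs some hypothesis on $P$.

\subsubsection*{Evenly Spaced Ratings}
Take the Bradley--Terry model with $\theta_v=e^{-v/\lambda}$, where $\log^2n\le\lambda\le n$. Then $\bar d_1=\Theta(\lambda)$, $\bar d_{v+1}-\bar d_v\ge1/10$, and each $d_v$ has variance $\Theta(\lambda)$. With probability $1-O(n^{-2})$, all $d_v$ are within $O(\sqrt{\lambda\log n})$ of their means by Bernstein's inequality, and no $u$ beats any $v<u-4\lambda\ln n$.

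On this event $\ell=\Theta(\lambda)$, and $g_v=\Omega(v)$ except for the first $\tilde O(\sqrt\lambda)$ players. Whoever beats $v$ has at most $D_v=v+8\lambda\ln n$ losses. By Lemma~\ref{lem:seed}(b), an unlisted player thus has $\tau_v=O(n_0+\min\{D_v,D_v^2/g_v^2\})$, and these values sum to $\tilde O(n+\lambda^{3/2})$. Given the arcs not involving $v$, the minimum of the other scores has two possible values, and $d_v$ takes each with probability $O(1/\sqrt\lambda)$. Hence $\E K=\tilde O(1)$. By Lemma~\ref{lem:cost}, Algorithm~\ref{alg} uses $\tilde O(n+\lambda^{3/2})$ expected lookups, while an algorithm that never errs needs $\Omega(\lambda n)$.

\section{Conclusion}\label{sec:end}
We determined, up to polylogarithmic factors, the bounded-error cost of finding all champions, or the top $k$ players with their losses, for every score sequence. The algorithm that attains it is also near-optimal for every model with independent arcs that is $\kappa$-transitive for a constant $\kappa$. In both settings, a short knock-out phase almost replaces advance knowledge of the data.

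Three questions remain open. We do not know whether the logarithmic factors can be removed, which matters for the small fields that occur in re-ranking. Our lower bounds do not cover the easier task of returning the top $k$ players, for $k>1$, without their numbers of losses. Finally, it would be interesting to identify the largest natural class of models over which a single algorithm can be near-optimal.

\begin{thebibliography}{22}
\bibitem{BNTV} L.~Beretta, F.~M. Nardini, R.~Trani, and R.~Venturini. An optimal algorithm for finding champions in tournament graphs. \emph{IEEE Trans. Knowl. Data Eng.}, 2023. arXiv:2111.13621.
\bibitem{BT} R.~A. Bradley and M.~E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39, 1952.
\bibitem{BM} M.~Braverman and E.~Mossel. Noisy sorting without resampling. In \emph{SODA}, 2008.
\bibitem{DDDJ} B.~De Baets, H.~De Meyer, B.~De Schuymer, and S.~Jenei. Cyclic evaluation of transitivity of reciprocal relations. \emph{Soc. Choice Welf.}, 26, 2006.
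\bibitem{EMM} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.
\bibitem{FLN} R.~Fagin, A.~Lotem, and M.~Naor. Optimal aggregation algorithms for middleware. \emph{J. Comput. Syst. Sci.}, 66, 2003.
\bibitem{GMW} B.~Geissmann, M.~Mihal\'ak, and P.~Widmayer. Recurring comparison faults: sorting and finding the minimum. In \emph{FCT}, 2015.
\bibitem{GMPR} A.~S. Gilani, N.~S. Mande, S.~Patro, and N.~Raja. Quantum query complexity of maximum degree and its generalizations. arXiv:2610.13906, 2026.
\bibitem{GKN} T.~Grossman, I.~Komargodski, and M.~Naor. Instance complexity and unlabeled certificates in the decision tree model. In \emph{ITCS}, 2020.
\bibitem{GMR} G.~Gutin, G.~B. Mertzios, and F.~Reidl. Searching for maximum out-degree vertices in tournaments. arXiv:1801.04702, 2018.
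\bibitem{HHRTT} B.~Haeupler, R.~Hlad\'ik, V.~Rozho\v{n}, R.~E. Tarjan, and J.~T\v{e}tek. Universal optimality of Dijkstra via beyond-worst-case heaps. In \emph{FOCS}, 2024.
\bibitem{Hak} S.~L. Hakimi. On the degrees of the vertices of a directed graph. \emph{J. Franklin Inst.}, 279, 1965.
\bibitem{HSRW} R.~Heckel, N.~B. Shah, K.~Ramchandran, and M.~J. Wainwright. Active ranking from pairwise comparisons and when parametric assumptions do not help. \emph{Ann. Statist.}, 47, 2019.
\bibitem{JKDN} K.~Jamieson, S.~Katariya, A.~Deshpande, and R.~Nowak. Sparse dueling bandits. In \emph{AISTATS}, 2015.
\bibitem{KHN} J.~Komiyama, J.~Honda, and H.~Nakagawa. Copeland dueling bandit problem: regret lower bound, optimal algorithm, and computationally efficient algorithm. In \emph{ICML}, 2016.
\bibitem{Lan} H.~G. Landau. On dominance relations and the structure of animal societies: III. The condition for a score structure. \emph{Bull. Math. Biophys.}, 15, 1953.
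\bibitem{MD} A.~Maiti and P.~Dey. Query complexity of tournament solutions. arXiv:1611.06189.
\bibitem{MT} S.~Mannor and J.~N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{JMLR}, 5, 2004.
\bibitem{Ney} J.~Neyman. On the two different aspects of the representative method. \emph{J. Roy. Statist. Soc.}, 97, 1934.
\bibitem{Nog} R.~Nogueira, W.~Yang, K.~Cho, and J.~Lin. Multi-stage document ranking with BERT. arXiv:1910.14424, 2019.
\bibitem{Rys} H.~J. Ryser. Matrices of zeros and ones in combinatorial mathematics. In \emph{Recent Advances in Matrix Theory}, 1964.
\bibitem{ZKWR} M.~Zoghi, Z.~Karnin, S.~Whiteson, and M.~de Rijke. Copeland dueling bandits. In \emph{NIPS}, 2015.
\end{thebibliography}
\end{document}
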